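\documentclass[12pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}_d}
\newcommand{\Sbar}{\bar{\Sigma}_{w_n}}
\newcommand{\Shat}{\hat{\Sigma}_{w_n}}

\begin{document}

\title{On the Asymptotic Normality of Tail Index Regressions:\\ A Short Proof under a Degenerating Gram Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We reconsider the limit theory of tail index regressions. Yang (2026) showed that the Gram matrix of the exceedances can become singular in the limit, and that the estimator is still asymptotically normal under a moment bound and a rate condition on the smallest eigenvalue. We prove this theorem, under the same hypotheses, in about one page. The main step is a finite-sample inequality, obtained by inserting $0\le e^t-1-t\le t(e^t-1)$ into the first-order condition. No expansion of the objective function, convexity lemma, fixed point theorem or perturbation bound for matrix square roots is needed. For a class of designs that includes all log-concave densities, the argument also removes the eigenvalue condition.

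\medskip
\noindent{\em Keywords\/}: Tail Index Regression, Asymptotic Normality, Rank Condition, Leverage
\end{abstract}

\section{Introduction}

The tail index measures how quickly the probability of an extreme outcome decays; \citet{dHF} give a general account. \citet{Hill} estimated a constant index from the largest observations, and \citet{WT} allowed its logarithm to be linear in covariates. \citet{Yang} observed that the observations retained by this regression may carry less and less variation in the covariates, and gave a limit theory that allows for this. The subject of this paper is the proof of that limit theorem.

To fix ideas, let $Y$ be an outcome and $X=(1,X_1,\ldots,X_p)'$ a vector of fixed dimension $d=p+1$. As in Yang's theorem, the conditional tail is exactly Pareto: for some $w_0\ge1$,
\begin{equation}\label{eq:model}
\Pr(Y>y\mid X=x)=y^{-\alpha(x)}\quad\text{for }y\ge w_0,\qquad \alpha(x)=\exp(x'\theta^*).
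\end{equation}
The parameter is estimated from the observations above a threshold $w_n$. Because these observations cluster where $\alpha$ is smallest, $\E(XX'\mid Y>w_n)$ may tend to a singular matrix.

The usual proofs of asymptotic normality control the objective function, or its Hessian, throughout a neighborhood of $\theta^*$, and show that the estimator falls in that neighborhood. In this model both tasks can be skipped. The error from linearizing the first-order condition is bounded by a small multiple of the inner product of the score and the estimation error. This bound holds wherever the estimator lies, and it follows from the first-order condition itself.

Our contributions are the following.
\begin{enumerate}
\item We prove Theorem 2.5 of \citet{Yang} at full strength (Theorem \ref{th:main} below). The proof consists of the bound just described, two second-moment calculations and one explicit characteristic function.
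\item The proof shows that the hypotheses are needed only to make the largest leverage vanish. Suppose the covariate density is within constant factors of a log-concave density. Then the conclusion holds if and only if the expected number of exceedances diverges, however fast the smallest eigenvalue decays.
\end{enumerate}

Several ingredients are borrowed. Conditions on leverage are classical; see \citet{Huber} for linear models and \citet{HP} for logistic regression. Matrix normalization in generalized linear models is developed by \citet{FK}. \citet{PLS} condition on the covariates of the exceedances, as we do, and establish the validity of their specification tests with a vanishing eigenvalue under a fourth-moment condition on the design. Taking the inner product of an estimating equation with its own solution is the device by which \citet{Owen} bounds the Lagrange multiplier in empirical likelihood. What we add is Lemma \ref{le:key}, in which that inner product bounds the whole linearization error. We do not know an earlier source for the lemma. Its closest relatives are the deterministic inequalities of \citet{Bach} and \citet{Kuch}.

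Section \ref{sec:model} states the results, Section \ref{sec:compare} sets the argument against the existing ones, and Section \ref{sec:conclusion} sums up. The main theorem is proved in Appendix \ref{app:A} and the extensions in Appendix \ref{app:B}.

\textit{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\rho_{\min}$ for the smallest eigenvalue and $\Id$ for the identity matrix. Matrix square roots are symmetric. The indicator function is $I(\cdot)$, the imaginary unit is $\iota$, and $C$ is a finite constant that does not depend on $n$.

\section{The Model and the Results}\label{sec:model}

\subsection{The Linear Model}

Let $(x_i,y_i)$, $i=1,\ldots,n$, be i.i.d.\ draws from \eqref{eq:model}, and let the thresholds $w_n\ge w_0$ be deterministic. Put $T=\{i:y_i>w_n\}$ and $n_0=|T|$. The estimator of \citet{WT} is
\begin{equation}\label{eq:estimator}
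\hat\theta=\arg\min_{\theta\in\mathbb{R}^d}\sum_{i\in T}\left\{\exp(x_i'\theta)\log(y_i/w_n)-x_i'\theta\right\}.
\end{equation}
The sample and population Gram matrices are
\[
\Shat=\frac1{n_0}\sum_{i\in T}x_ix_i',\qquad \Sbar=\E(XX'\mid Y>w_n).
\]
We write $m_n=n\Pr(Y>w_n)$ for the expected number of exceedances, and $\lambda_n=\rho_{\min}(\Sbar)$.

\subsection{On the Rank Condition}

We first recall why $\lambda_n$ must be allowed to vanish. The result is not used in the proof of the main theorem.

\begin{proposition}[Yang, 2026, Theorem 2.1]\label{pr:rank}
Let $Z=\alpha(X)$ have support $[\underline z,\bar z]\subset(0,\infty)$ and a density $f$ with $0<\underline c\le f\le\bar c<\infty$ on this interval. For $w>w_0$,
\begin{equation}\label{eq:density}
f(z\mid Y>w)\le\frac{\bar c}{\underline c}\,\frac{w^{-(z-\underline z)}\log w}{1-w^{-(\bar z-\underline z)}},\qquad z\in[\underline z,\bar z].
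\end{equation}
Moreover, $\E(Z\mid Y>w)\to\underline z$ and $\operatorname{Var}(Z\mid Y>w)\to0$ as $w\to\infty$.
\end{proposition}

Since $0\le X'\theta^*-\log\underline z\le(Z-\underline z)/\underline z$, a fixed nonzero linear combination of the regressors then tends to zero in conditional mean square. Hence $\lambda_n\to0$ whenever $w_n\to\infty$.

\subsection{The Asymptotics}

The main theorem is the following.

\begin{theorem}[Yang, 2026, Theorem 2.5]\label{th:main}
Suppose that $\sup_n\E(\|X\|^{2+\delta}\mid Y>w_n)<\infty$ for some $\delta\ge2$, and that
\begin{equation}\label{eq:rate}
m_n\lambda_n^2\to\infty.
\end{equation}
Then $\hat\theta$ exists and is unique with probability tending to one, and
\[
\sqrt{n_0}\,\Shat^{1/2}(\hat\theta-\theta^*)\overset{d}{\longrightarrow}N(0,\Id).
\]
\end{theorem}

We work from the outset in the coordinates in which the theorem is stated. Let $S=\sum_{i\in T}x_ix_i'=n_0\Shat$. When $S$ is nonsingular, define for $i\in T$
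\begin{equation}\label{eq:coordinates}
a_i=S^{-1/2}x_i,\qquad \epsilon_i=\alpha(x_i)\log(y_i/w_n),\qquad h=\max_{i\in T}\|a_i\|.
\end{equation}
Then $\sum_{i\in T}a_ia_i'=\Id$ exactly, however ill-conditioned $S$ may be. The number $h^2=\max_{i\in T}x_i'S^{-1}x_i$ is the largest leverage among the exceedances.

The statistic in the theorem is $\hat u=S^{1/2}(\hat\theta-\theta^*)$. Let $U$ be the score and $H$ the Hessian of the objective at $\theta^*$ in these coordinates. Lemma \ref{le:key} states that
\[
\|U-H\hat u\|\le h\,U'\hat u
\]
in every sample with $S$ nonsingular. The right side is linear in $\hat u$ and has a small coefficient, so it can be absorbed without any earlier bound on $\hat u$. It then remains to check that $h\to0$ and $H\to\Id$ in probability, and that $U$ is asymptotically normal.

The hypotheses of the theorem enter only through $h$, which is unchanged by nonsingular linear transformations of the regressors. This gives two extensions.

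\begin{corollary}\label{co:leverage}
In model \eqref{eq:model}, the conclusion of Theorem \ref{th:main} holds whenever $S$ is nonsingular with probability tending to one and $h=o_P(1)$. In particular, it holds if $\Sbar$ is finite and nonsingular and
\begin{equation}\label{eq:kurtosis}
\kappa_n:=\E\left[(X'\Sbar^{-1}X)^2\mid Y>w_n\right]=o(m_n).
\end{equation}
\end{corollary}

\begin{corollary}\label{co:logconcave}
In model \eqref{eq:model}, let $(X_1,\ldots,X_p)$ have a density $f$ with $c_1g\le f\le c_2g$, where $g$ is a log-concave probability density and $0<c_1\le c_2<\infty$. Then the conclusion of Theorem \ref{th:main} holds if and only if $m_n\to\infty$.
\end{corollary}

\begin{remark}[On the Rate Condition]\upshape
Corollary \ref{co:logconcave} covers nondegenerate Gaussian covariates, and every density that is supported on a convex body and lies between two positive constants there. The designs in Theorem 2.1 and Corollary 2.3 of \citet{Yang} are of the second kind. For example, let $p=1$ and let $\alpha(X)$ be uniform on $[\underline z,\bar z]$. Remark 1 of that paper evaluates \eqref{eq:rate} as $w_n^{\underline z}(\log w_n)^5/n\to0$. Since
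\[
\Pr(Y>w)=\frac{w^{-\underline z}-w^{-\bar z}}{(\bar z-\underline z)\log w},
\]
the necessary and sufficient condition, as $w_n\to\infty$, is $w_n^{\underline z}(\log w_n)/n\to0$. In these designs the degeneracy slows the estimator down but places no further restriction on the normal approximation.
\end{remark}

\section{A Comparison with Earlier Proofs}\label{sec:compare}

\subsection{The Original Proof}

\citet{Yang} normalizes by the population matrix $m_n\Sbar$. He expands the objective function with a third-order remainder, which is controlled uniformly on bounded sets by a union bound and an interpolation of moments. After finding the limits of the score and the Hessian, he obtains tightness from a convexity argument and the limit law from a second expansion. Finally, he passes from $m_n\Sbar$ to $n_0\Shat$, using convergence rates for $n_0$ and $\Shat$ and a perturbation lemma for matrix square roots.

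Our proof keeps the limits of the score and the Hessian, and the fourth-moment estimate for the design. Lemma \ref{le:key} replaces both expansions and the convexity argument. The final passage does not arise, because we normalize by $S$ throughout.

\subsection{General Methods}

Normalizing by $S$ would also shorten a proof based on general results for convex criteria, and such proofs are the more demanding benchmark. They too need the facts about $h$, $H$ and $U$ in Steps 1 and 2 of our proof. The difference lies in how these facts are transferred to $\hat u$.

In the method of \citet{HP}, the transfer has three parts. One proves a quadratic expansion of the objective at each fixed point. A convexity lemma makes the expansion uniform on compact sets. A second lemma then shows that the two minimizers are close.

Theorem 3.1 of \citet{Kuch} makes the transfer by a deterministic inequality, as we do. Its proof compares Hessians throughout a ball and applies the Banach fixed point theorem, and it requires the first Newton step to be small. The self-concordance arguments of \citet{Bach} and \citet{OB} integrate a differential inequality for the Hessian and then localize the minimizer.

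Lemma \ref{le:key} makes the transfer in one displayed line, with no smallness condition and no auxiliary theorem. The cost is generality: the lemma uses the exponential form of \eqref{eq:estimator}, whereas the methods above apply to many other losses.

\section{Conclusion}\label{sec:conclusion}

Asymptotic normality of the tail index regression estimator follows from its first-order condition and the inequality $e^t\ge1+t$, together with elementary facts about weighted sums of exponential variables. A degenerating Gram matrix enters the argument only through the largest leverage. Like the theorem it reproves, our analysis assumes an exact Pareto tail, and it does not address the bias caused by a nonconstant slowly varying factor.

\appendix
\begin{center}
{\LARGE\textbf{Appendix}}
\end{center}

\section{Lemma and Proofs}\label{app:A}

\noindent\textbf{Proof of Proposition \ref{pr:rank}.} As in \citet{Yang}, Bayes' rule gives $f(z\mid Y>w)=w^{-z}f(z)/\int_{\underline z}^{\bar z}w^{-s}f(s)\,ds$. Bounding $f$ by $\bar c$ in the numerator and by $\underline c$ in the denominator yields \eqref{eq:density}. Now multiply \eqref{eq:density} by $(z-\underline z)^2$ and integrate:
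\[
\E\left[(Z-\underline z)^2\mid Y>w\right]\le\frac{2\bar c}{\underline c\,(1-w^{-(\bar z-\underline z)})(\log w)^2}\to0.
\]
Both limits follow.\hfill$\blacksquare$

\begin{lemma}\label{le:key}
Let $a_i\in\mathbb{R}^d$ and $\epsilon_i>0$, indexed by a finite set, satisfy $\sum_ia_ia_i'=\Id$. Put
\[
h=\max_i\|a_i\|,\qquad U=\sum_i(1-\epsilon_i)a_i,\qquad H=\sum_i\epsilon_ia_ia_i'.
\]
Then $K(u)=\sum_i(\epsilon_ie^{a_i'u}-a_i'u)$ has a unique minimizer $\hat u$, and
\[
\|U-H\hat u\|\le h\,U'\hat u.
\]
\end{lemma}

\noindent\textbf{Proof.} Each function $t\mapsto\epsilon_ie^t-t$ is strictly convex and tends to infinity as $|t|\to\infty$. Since $\sum_i(a_i'u)^2=\|u\|^2$, the same is true of $K$, so it has a unique minimizer.

With $t_i=a_i'\hat u$, the first-order condition $\sum_i(\epsilon_ie^{t_i}-1)a_i=0$ reads
\begin{equation}\label{eq:foc}
U=\sum_i\epsilon_i(e^{t_i}-1)a_i.
\end{equation}
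For every real $t$ we have $0\le e^t-1-t\le t(e^t-1)$; these inequalities are rearrangements of $e^t\ge1+t$ and $e^{-t}\ge1-t$. Using \eqref{eq:foc} in both equalities,
\[
\|U-H\hat u\|=\Bigl\|\sum_i\epsilon_i(e^{t_i}-1-t_i)a_i\Bigr\|\le h\sum_i\epsilon_i(e^{t_i}-1)t_i=h\,U'\hat u.
\]
\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:main}.} We treat in turn the design, the score and the Hessian, and the estimator.

\medskip
\noindent\textbf{Step 1. The largest leverage vanishes.} Since $\delta\ge2$, we have $n\E[\|X\|^4I(Y>w_n)]\le Cm_n$. The matrix $S$ is the sum of the independent terms $x_ix_i'I(y_i>w_n)$ and has mean $m_n\Sbar$. Bounding variances by second moments, and a maximum by a sum, we get
\[
\E\|S-m_n\Sbar\|_F^2\le Cm_n,\qquad \E\max_{i\in T}\|x_i\|^4\le Cm_n,
\]
where an empty maximum is zero. Thus $\|S-m_n\Sbar\|$ and $\max_{i\in T}\|x_i\|^2$ are both $O_P(\sqrt{m_n})$, which is $o_P(m_n\lambda_n)$ by \eqref{eq:rate}. It follows that $\rho_{\min}(S)\ge m_n\lambda_n(1-o_P(1))$. So the event $G$ that $S$ is nonsingular has probability tending to one, and on $G$,
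\[
h^2\le\frac{\max_{i\in T}\|x_i\|^2}{\rho_{\min}(S)}=o_P(1).
\]
From here on we work on $G$, with $a_i$ and $\epsilon_i$ as in \eqref{eq:coordinates}, and $U$ and $H$ as in Lemma \ref{le:key}. The values given to these variables off $G$ affect none of the limits.

\medskip
\noindent\textbf{Step 2. The score and the Hessian.} Let $\mathcal F$ be the $\sigma$-field generated by $x_1,\ldots,x_n$ and $T$. It determines $G$ and the $a_i$. The pairs $(x_i,y_i)$ are independent, so the $\epsilon_i$, $i\in T$, are independent given $\mathcal F$. They are standard exponential, because by \eqref{eq:model}, for $s\ge0$,
\[
\Pr(\epsilon_i>s\mid\mathcal F)=\frac{(w_ne^{s/\alpha(x_i)})^{-\alpha(x_i)}}{w_n^{-\alpha(x_i)}}=e^{-s}.
\]
Since $H-\Id=\sum_i(\epsilon_i-1)a_ia_i'$ and $\sum_i\|a_i\|^2=d$, Chebyshev's inequality gives, for every $\tau>0$,
\begin{equation}\label{eq:H}
\Pr(\|H-\Id\|_F>\tau\mid\mathcal F)\le\tau^{-2}\sum_i\|a_i\|^4\le\tau^{-2}dh^2.
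\end{equation}
The characteristic function of $1-\epsilon_i$ is $e^{\psi(s)}$, with $\psi(s)=\iota s-\log(1+\iota s)$. Here $\psi(0)=0$ and $|\psi'(s)+s|=s^2/|1+\iota s|\le s^2$, so $|\psi(s)+s^2/2|\le|s|^3/3$. For $c\in\mathbb{R}^d$ we have $\sum_i(c'a_i)^2=\|c\|^2$ and $|c'a_i|\le h\|c\|$. Therefore
\begin{equation}\label{eq:U}
\E(e^{\iota c'U}\mid\mathcal F)=\exp\left(-\|c\|^2/2+r\right),\qquad |r|\le h\|c\|^3/3.
\end{equation}
The left sides of \eqref{eq:H} and \eqref{eq:U} are at most one in modulus, and $h=o_P(1)$. Taking expectations and using bounded convergence, we obtain $H\overset{P}{\to}\Id$ and $U\overset{d}{\to}N(0,\Id)$.

\medskip
\noindent\textbf{Step 3. The estimator.} Under the substitution $u=S^{1/2}(\theta-\theta^*)$ we have $x_i'(\theta-\theta^*)=a_i'u$, and the objective in \eqref{eq:estimator} equals $K(u)$ plus a constant. By Lemma \ref{le:key}, $\hat\theta$ exists and is unique on $G$, and $\hat u=\sqrt{n_0}\,\Shat^{1/2}(\hat\theta-\theta^*)$ satisfies
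\[
\|\hat u-U\|\le\eta\|\hat u\|,\qquad\text{where }\eta=\|H-\Id\|+h\|U\|=o_P(1).
\]
When $\eta\le1/2$, this gives $\|\hat u\|\le2\|U\|$ and hence $\|\hat u-U\|\le2\eta\|U\|$. Thus $\hat u=U+o_P(1)\overset{d}{\to}N(0,\Id)$.\hfill$\blacksquare$

\section{On Removing the Eigenvalue Condition}\label{app:B}

\noindent\textbf{Proof of Corollary \ref{co:leverage}.} Apart from the model, Steps 2 and 3 use only $\Pr(G)\to1$ and $h=o_P(1)$. This proves the first assertion.

For the second, put $\tilde x_i=\Sbar^{-1/2}x_i$ and $\tilde S=\sum_{i\in T}\tilde x_i\tilde x_i'$. Then $\E\tilde S=m_n\Id$, and as in Step 1,
\[
\E\|\tilde S-m_n\Id\|_F^2\le m_n\kappa_n,\qquad \E\max_{i\in T}\|\tilde x_i\|^4\le m_n\kappa_n.
\]
By \eqref{eq:kurtosis}, $\rho_{\min}(\tilde S)\ge m_n(1-o_P(1))$ and $\max_{i\in T}\|\tilde x_i\|^2=o_P(m_n)$. The matrix $\tilde S$ is nonsingular exactly when $S$ is, and then $x_i'S^{-1}x_i=\tilde x_i'\tilde S^{-1}\tilde x_i$. Hence $\Pr(G)\to1$ and $h=o_P(1)$.\hfill$\blacksquare$

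\medskip
\noindent\textbf{Proof of Corollary \ref{co:logconcave}.} We use a standard consequence of the lemma of \citet{Borell}; see \citet[Appendix III]{MS}. A random vector $W$ with a log-concave density has finite moments of all orders, and there is an absolute constant $C_0\ge1$ such that $\E(v'W)^4\le C_0[\E(v'W)^2]^2$ for every vector $v$.

Let $\ell$ be an affine function, and let $\ell(W)$ have mean $\mu$ and variance $\sigma^2$. Applying the inequality to $W-\E W$ gives
\begin{equation}\label{eq:borell}
\E[\ell(W)^4]\le8\mu^4+8C_0\sigma^4\le8C_0\left(\E[\ell(W)^2]\right)^2.
\end{equation}

The function $q=\exp\{-\exp(x'\theta^*)\log w_n\}$ is log-concave in $(x_1,\ldots,x_p)$, because $\log w_n\ge0$. Given $Y>w_n$, the covariates have density $f_n=fq/\int fq$. The density $g_n=gq/\int gq$ is log-concave, and $g_n/b\le f_n\le bg_n$ with $b=c_2/c_1$. In particular $\Sbar$ is finite. It is nonsingular because a density gives no mass to a hyperplane. By \eqref{eq:borell},
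\[
\E[(c'X)^4\mid Y>w_n]\le8C_0b^3(c'\Sbar c)^2\qquad\text{for all }c\in\mathbb{R}^d.
\]
Let $c$ run through the columns of $\Sbar^{-1/2}$, for which $c'\Sbar c=1$. The Cauchy--Schwarz inequality then gives $\kappa_n\le8C_0b^3d^2$. So $m_n\to\infty$ implies \eqref{eq:kurtosis}.

Conversely, suppose $m_n\le M$ along a subsequence. For large $n$ in that subsequence, $\Pr(n_0=0)\ge(1-M/n)^n\to e^{-M}$. When $n_0=0$, every $\theta$ minimizes \eqref{eq:estimator} and $S^{1/2}(\hat\theta-\theta^*)=0$. Thus both uniqueness and the normal limit fail.\hfill$\blacksquare$

\end{document}
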